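# The Optimal Regret for Generating Adversarial Disturbances under Fixed and Drifting Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghai, Snyder, Majumdar and Hazan cast the search for harmful disturbances in a linear system as an online learning problem. They proved a regret bound of $\tilde O(\sqrt T)$ and asked for lower bounds with matching algorithms. We determine the optimal rate in terms of the horizon $T$ and the total variation $P$ of the cost matrices. When the comparator policies remember at least two controls, the minimax regret is
$$\Theta\big(T^{1/3}+(PT)^{1/4}\big),$$
and it is attained in polynomial time. For a fixed cost we obtain a trichotomy. The regret is $\Theta(\sqrt T)$ for history one. For longer histories it is $\Theta(T^{1/3})$ if the plant has at least two control inputs, and bounded if it has one. The improvement rests on a rigidity property of the comparator class: any control sequence that is hard to predict forces every fixed comparator to leave part of its disturbance budget unused.

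## 1 Introduction

One way to test a controller is to attack it with disturbances chosen to raise its cost. Ghai et al. (2021) study this task for the system $x_{t+1}=Ax_t+Bu_t+w_t$ with quadratic costs. Their generator, MOTR, sets $w_t$ to a linear function of the last $H$ controls, with coefficients chosen anew in each round from a Frobenius ball. Its regret against the best fixed coefficients is $\tilde O(\sqrt T)$.

That guarantee allows the cost to change arbitrarily in every round. A specification under test usually stays fixed, as it does in their linear experiments. We ask how far the regret can be lowered when the cost is fixed or drifts, while the controls remain arbitrary.

**Statement of Contributions.** For $H\ge2$ we give an efficient generator with regret $O(T^{1/3}+(PT)^{1/4})$ (Thm. 8), and a two-dimensional plant on which no generator does better (Thm. 10). Thus $\sqrt T$ is the right order only when $P=\Omega(T)$. For a fixed cost, the worst-case rates are as follows.

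| | One control input | Two or more inputs |
|---|---|---|
| $H=1$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $H\ge2$ | $O(1)$ | $\Theta(T^{1/3})$ |

The exponent $1/3$ comes from a trade-off. Control fluctuations of size $\delta$ can hide which of two separated optima is better. Moving between them is expensive, so the generator loses about $\sqrt{\delta T}$. The same fluctuations make every comparator waste about $\delta^2$ of its budget per round, which the generator can turn into reward. The maximum of $\sqrt{\delta T}-\delta^2T$ has order $T^{1/3}$.

Our generator plays from the same ball as MOTR in every round. It may inject more total energy than a fixed comparator, and Prop. 11 shows why extra energy is needed. Controls and costs are fixed in advance, a restriction without which no sublinear regret is possible (Prop. 12). The rates are tight in $T$ and $P$; we do not optimize the dependence on the other parameters.

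### 1.1 Related Work

**Regret minimization for disturbance generation and control.** The closest work is Ghai et al. (2021). Snyder et al. (2023) carry their method to obstacle avoidance, again with $\tilde O(\sqrt T)$ regret. We know of no earlier rate below $\sqrt T$ for this problem. For a controller *minimizing* a known quadratic cost, Foster and Simchowitz (2020) obtain polylogarithmic regret. That result uses curvature, which has the wrong sign for a maximizer.

**Perturbed leaders and hints.** We build on Follow-the-Perturbed-Leader (FPL) with a single perturbation (Kalai and Vempala, 2005), analyzed through a smoothed potential (Abernethy et al., 2014). Quadratics are linearized as in online PCA (Warmuth and Kuzmin, 2008). Adding a forecast to the cumulative reward is the optimistic principle of Rakhlin and Sridharan (2013), which Suggala and Netrapalli (2020) extend to non-convex FPL without memory. Hints have also been studied with movement costs (Bhaskara et al., 2021) and in convex control (Mhaisen and Iosifidis, 2024). These results improve on $\sqrt T$ when the hints are accurate. In our problem, controls that spoil the hints also weaken the comparator, so the improvement holds for every control sequence.

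**Lower bounds with memory.** Random signs held constant over blocks are a standard device (Altschuler and Talwar, 2018; Kumar et al., 2023). Our task is to realize them with a fixed cost while giving the generator little spare budget.

## 2 Setting and Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. The standard basis vectors are $e_i$.

### 2.2 Setting

The known plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
with $x_t,w_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and $u_t=0$ for $t\le0$. The sequence $(u_t,Q_t)_{t\le T}$ is fixed in advance. In round $t$ the generator chooses $w_t$, then observes $u_t$ and $Q_t$. Its total reward is
$$J_T=\sum_{t=1}^T\|x_{t+1}\|_{Q_t}^2 .$$
This is the model of Ghai et al., with the cost index shifted by one. The control cost is omitted because it cancels in the regret. As in their analysis, the disturbance matrix is the identity and there is no bias term.

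### 2.3 Comparator class

Let $v_t=(u_{t-1},\dots,u_{t-H})\in\mathbb R^{Hd_u}$.

**Definition 1** (Ghai et al.). A Control-disturbance Generator (CDG) with parameter $M=(M^{[1]},\dots,M^{[H]})$ plays $w_t=Mv_t=\sum_iM^{[i]}u_{t-i}$. Its states are denoted $x_t^M$. The comparator class is $\Pi=\{M:\|M\|_F\le D\}$.

**Definition 2.** A *generator* $\mathcal A$ is a possibly randomized rule that chooses $M_t\in\Pi$ from past observations and plays $w_t=M_tv_t$. Its regret is
$$\mathrm{Regret}_T(\mathcal A)=\max_{M\in\Pi}J_T(M)-\mathbb E J_T(\mathcal A).$$

Equivalently, a generator may play any $w_t$ with $\|w_t\|\le D\|v_t\|$. For $v_t\neq0$, take $M_t=w_tv_t^\top/\|v_t\|^2$.

### 2.4 Assumptions

**Assumption 3 (Bounded controls).** $\|u_t\|\le1$.

**Assumption 4 (Stable dynamics).** $\|B\|\le\beta$ and $\|A^j\|\le\kappa(1-\gamma)^j$ for all $j\ge0$, where $\gamma\in(0,1]$.

**Assumption 5 (Bounded costs and drift).** $0\preceq Q_t\preceq I$ and $\sum_{t=2}^T\|Q_t-Q_{t-1}\|\le P$ for a known $P\in[0,T]$.

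The unit bounds only fix the scale, and $P=T$ places no restriction on the drift. Put
$$\mathcal L=d_x+d_u+H+D+D^{-1}+\beta+\kappa+\gamma^{-1}.$$

## 3 Online Trust Region with Stretched Hints

This section presents the online learning tool behind our generator. Sec. 3.1 rewrites the trust region problem as a linear one, and Sec. 3.2 states a regret bound that includes movement costs.

### 3.1 Trust region problem

Let $d=Hd_xd_u$, $m=\mathrm{vec}(M)/D$ and $Z(M)=\frac12(1,m)(1,m)^\top$. We identify symmetric $(d+1)\times(d+1)$ matrices, under the Frobenius inner product, with $\mathbb R^n$, where $n=(d+1)(d+2)/2$. The set $\mathcal Z=Z(\Pi)$ is a compact subset of the unit ball, and
$$\|M-M'\|_F\le\sqrt2D\,\|Z(M)-Z(M')\|.\tag{1}$$
Every polynomial of degree at most two in $M$ equals $\langle F,Z(M)\rangle$ for a unique $F\in\mathbb R^n$. Maximizing it over $\Pi$ is a trust region problem.

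**Theorem 6** (see Ben-Tal and Teboulle, 1996; Ghai et al., 2021, Sec. 3.1). A point of $\Pi$ maximizing $\langle F,Z(M)\rangle$ to within $\epsilon$ can be found in time $\mathrm{poly}(d,\log(2+\|F\|),\log(1/\epsilon))$.

### 3.2 Hints for the direction of the reward

For rewards $g_t\in\mathbb R^n$ and random plays $z_t\in\mathcal Z$, define $G_t=\sum_{s\le t}g_s$ and
$$\mathrm{Reg}^\lambda=\max_{z\in\mathcal Z}\langle G_T,z\rangle-\mathbb E\sum_{t\le T}\langle g_t,z_t\rangle+\lambda\,\mathbb E\sum_{t<T}\|z_{t+1}-z_t\|.$$

Suppose $g_t=\theta_tf_t$, and a hint $h_t$ predicts $f_t$ but not the scale $\theta_t$. We weight the hint as though it will persist for $L$ rounds. The reward gained by moving early then pays for the movement.

**Theorem 7.** Fix sequences with $\theta_t\in[0,1]$ and $\|f_t\|,\|h_t\|\le1$. Let $L\ge6$, $0<\eta L\le\frac12$ and $\lambda\ge1$. Draw $\sigma\in\mathbb R^n$ once, with density proportional to $e^{-\eta\|\sigma\|}$. If $z_t$ maximizes $\langle G_{t-1}+Lh_t+\sigma,\cdot\rangle$ over $\mathcal Z$ to within $T^{-2}$, then
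$$\mathrm{Reg}^\lambda\le\frac n\eta+\frac{12n^2\lambda^2\eta T}{L}+\eta L\Big(\frac12\sum_{t\le T}\theta_t\|f_t-h_t\|^2+2n\lambda\sum_{t<T}\|h_{t+1}-h_t\|\Big)+6n\lambda .$$

The proof is in App. A.

## 4 Algorithm and Main Theorems

The *slack* of $M\in\Pi$ in round $t$ is its unused budget,
$$\mathrm{sl}_t(M)=D^2\|v_t\|^2-\|Mv_t\|^2\ge0 .$$
Spending the slack on zero-mean noise, or *dither*, earns at least $q_t\,\mathrm{sl}_t(M)$ in expectation, where $q_t=\mathrm{tr}(Q_t)/d_x$. We include this bonus in the rewards given to FPL.

Set $K_0=4\kappa H(1+\beta+DH)/\gamma$ and $K_1=6d_x^2K_0^2$. Define a linear map $X_t$ from symmetric $d_x\times d_x$ matrices to $\mathbb R^n$ by
$$K_1\langle X_tQ,Z(M)\rangle=(x_{t+1}^M)^\top Q\,x_{t+1}^M+\frac{\mathrm{tr}\,Q}{d_x}\,\mathrm{sl}_t(M).\tag{2}$$
The reward is $g_t=X_tQ_t$. Its scale is the discounted control energy
$$\theta_t=(1-\varrho)\sum_{j\ge0}\varrho^j\|u_{t-j}\|^2,\qquad \varrho=1-\frac{\gamma}{2H}.$$

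> **Algorithm 1: Dithered Optimistic Trust Region Generator**
>
> **Input:** $T$, $(A,B)$, $H$, $D$, noise parameter $\eta$, stretch $L$.
>
> Draw $\sigma$ with density proportional to $e^{-\eta\|\sigma\|}$. For $t=1,\dots,T$:
>
> 1. Set $\hat Y_t=\big(\sum_{s<t}q_sX_s\big)\big/\big(1+\sum_{s<t}q_s\theta_s\big)$ and $h_t=\hat Y_tQ_{t-1}$, with $h_1=0$.
> 2. Find $\bar M_t\in\Pi$ maximizing $\langle G_{t-1}+Lh_t+\sigma,Z(M)\rangle$ to within $T^{-2}$.
> 3. Draw $i$ uniformly from $\{1,\dots,d_x\}$. Let $-b_-\le0\le b_+$ be the roots $b$ of $\|\bar M_tv_t+be_i\|^2=D^2\|v_t\|^2$.
> 4. Set $\nu_t=b_+e_i$ with probability $b_-/(b_++b_-)$, and $\nu_t=-b_-e_i$ otherwise. If both roots vanish, set $\nu_t=0$.
> 5. Play $w_t=\bar M_tv_t+\nu_t$. Observe $u_t,Q_t$ and compute $X_t,\theta_t,g_t$.

Since $\|w_t\|=D\|v_t\|$, this is a generator in the sense of Def. 2. App. B bounds its regret by that of FPL, minus the slack that every comparator must leave. App. C bounds the hint error in terms of that slack and the cost drift. Combining the two in App. D gives our upper bound.

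**Theorem 8.** Let $H\ge2$ and let Assumptions 3–5 hold. With $\eta$ and $L$ as in App. D, Alg. 1 satisfies
$$\mathrm{Regret}_T\le\mathrm{poly}(\mathcal L)\big(T^{1/3}+(PT)^{1/4}\big).$$
Its expected running time per round is $\mathrm{poly}(\mathcal L,\log T)$.

With one input and a fixed cost, the first-order effect of control fluctuations telescopes. App. F uses this to remove the dependence on $T$.

**Theorem 9.** If in addition $d_u=1$ and $P=0$, some generator has regret bounded by a function of $\mathcal L$ alone.

## 5 Lower Bounds

All three results of this section are proved in App. E. The first matches Thm. 8.

**Theorem 10.** There are absolute constants $c,C>0$ with the following property. Let $H\ge1$, $D>0$, $T\ge CH^3$ and $P\in[0,T]$. On the plant
$$x_{t+1}=\tfrac12x_t+D\sqrt H\,u_t+w_t,\qquad d_x=d_u=2,\tag{3}$$
every generator has
$$\mathrm{Regret}_T\ge cD^2H\big(T^{1/3}+(PT)^{1/4}\big)$$
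on some sequence satisfying Assumptions 3 and 5.

For fixed $H\ge2$ and $D$, the two bounds match up to a constant. For the choice $H=\Theta(\log T)$ made by Ghai et al., they match up to logarithmic factors.

The next result shows why both a second lag and extra energy are needed.

**Proposition 11.** Take the scalar plant $x_{t+1}=u_t+w_t$ with $Q_t=1$, and let the $u_t$ be independent random signs. For every $H$ and every generator,
$$\mathbb E\,\mathrm{Regret}_T\ge D\sqrt{T-1}-\Big(\mathbb E\sum_tw_t^2-D^2(T-1)\Big).$$
In particular, for $H=1$ the expected regret is at least $D\sqrt{T-1}$.

The matching $O(\sqrt T)$ bound for $H=1$ follows from Lem. 15 and Thm. 7, with $\theta_t=1$, $h_t=0$, $L=6$ and $\eta=1/(12\sqrt T)$. Padding the controls with zeros extends both lower bounds to larger $d_u$. This completes the table in Sec. 1.

**Proposition 12.** Suppose $u_t$ may depend on $x_1,\dots,x_t$, and comparators are evaluated on the realized controls. On plant (3), there are a fixed cost and a bounded controller against which every generator has regret $\Omega(T)$.

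## 6 Conclusions

We have found the optimal regret for disturbance generation at every level of cost drift. For a fixed specification and history at least two, the rate drops from $T^{1/2}$ to $T^{1/3}$, and to a constant for single-input plants.

Our argument uses the Frobenius constraint, under which a comparator can reach full gain in only one direction. What is the optimal rate against a spectral-norm ball? It also remains to treat general disturbance matrices and to find the sharp dependence on $\gamma$ and $H$.

## Appendix A. Follow the Perturbed Leader with Stretched Hints

The function $\psi(y)=\max_{z\in\mathcal Z}\langle y,z\rangle$ is convex and 1-Lipschitz. For almost every $y$, the maximizer $z(y)$ is unique and equals $\nabla\psi(y)$. Let $\Psi(F)=\mathbb E\psi(F+\sigma)$. The form of the density gives, for every measurable $\Xi\ge0$,
$$\mathbb E\,\Xi(\sigma+y)\le e^{\eta\|y\|}\,\mathbb E\,\Xi(\sigma).\tag{4}$$

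**Lemma 13.** The function $\Psi$ is $C^2$, with $\nabla\Psi(F)=\mathbb Ez(F+\sigma)$ and
$$0\preceq\nabla^2\Psi(F)\preceq\eta I,\qquad \nabla^2\Psi(F')\preceq e^{\eta\|F-F'\|}\nabla^2\Psi(F).$$

*Proof.* Differentiating $\psi$ under the expectation gives the gradient. Differentiating the density then gives
$$\nabla^2\Psi(F)=\eta\,\mathbb E\big[z(F+\sigma)\sigma^\top/\|\sigma\|\big].$$
This has norm at most $\eta$. It is continuous, being the convolution of a bounded function with an integrable one, and it is positive semidefinite by convexity. For the last claim, apply (4) to the nonnegative second differences of $\psi$ in any direction and let the step tend to zero. ∎

**Lemma 14.** If a random point $z'\in\mathcal Z$ satisfies $\mathbb E[\psi(F+\sigma)-\langle F+\sigma,z'\rangle]\le\epsilon$, then $\mathbb E\|z'-z(F+\sigma)\|\le2n\sqrt{\eta\epsilon}$. In particular,
$$\mathbb E\|z(F+g+\sigma)-z(F+\sigma)\|\le2n\sqrt{\eta\,\langle g,\nabla\Psi(F+g)-\nabla\Psi(F)\rangle}\le2n\eta\|g\|.\tag{5}$$

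*Proof.* Put $y=F+\sigma$ and $z=z(y)$, and let $\tau>0$. Bound one of $\psi(y\pm\tau e_i)$ from below using $z'$ and the other using $z$. The better of the two assignments gives
$$\tau|z_i'-z_i|\le\big[\psi(y)-\langle y,z'\rangle\big]+\big[\psi(y+\tau e_i)+\psi(y-\tau e_i)-2\psi(y)\big].$$
By Lem. 13, the right side has expectation at most $\epsilon+\eta\tau^2$. Optimize $\tau$ and sum over $i$.

For $z'=z(y+g)$, optimality gives $\langle y,z-z'\rangle\le\langle g,z'-z\rangle$. Taking expectations yields (5). ∎

**Proof of Theorem 7.** Assume first that the maximization is exact, and set $h_{T+1}=h_T$. Fix $t$ and define
$$\Lambda=\int_0^1\nabla^2\Psi(G_{t-1}+sLh_t)\,ds,\qquad a=f_t^\top\Lambda f_t .$$
We have $\eta(L+1)\le1$. By Lem. 13, $\nabla^2\Psi\preceq3\Lambda$ at every point within distance one of the segment $[G_{t-1},G_{t-1}+Lh_t]$. Taylor's theorem and $L\ge6$ give
$$\Psi(G_t)-\Psi(G_{t-1})-\langle g_t,\nabla\Psi(G_{t-1})\rangle\le\tfrac32\theta_t^2a\le\tfrac14L\theta_ta .$$

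Since $2f^\top\Lambda h\ge f^\top\Lambda f-(f-h)^\top\Lambda(f-h)$ and $\Lambda\preceq\eta I$, the hint earns
$$\mathbb E\langle g_t,z_t\rangle-\langle g_t,\nabla\Psi(G_{t-1})\rangle=L\theta_tf_t^\top\Lambda h_t\ge\tfrac12L\theta_ta-\tfrac12\eta L\theta_t\|f_t-h_t\|^2 .$$

To bound the movement, apply (5) to the shift $g_t$ and then to the shift $L(h_{t+1}-h_t)$:
$$\begin{aligned}\lambda\,\mathbb E\|z_{t+1}-z_t\|&\le2n\lambda\theta_t\sqrt{3\eta a}+2n\lambda\eta L\|h_{t+1}-h_t\|\\&\le\tfrac14L\theta_ta+\frac{12n^2\lambda^2\eta}{L}+2n\lambda\eta L\|h_{t+1}-h_t\|.\end{aligned}$$

When the three bounds are combined, the terms in $a$ cancel. Sum over $t$, and use $\Psi(G_T)\ge\psi(G_T)$ and $\Psi(0)\le\mathbb E\|\sigma\|=n/\eta$. This proves the bound without its last term.

By Lem. 14, an approximate maximizer is within expected distance $2n/T$ of the exact one. Approximation therefore adds at most $2n(1+2\lambda)\le6n\lambda$. ∎

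## Appendix B. Converting Slack into Reward

Let $\Sigma=\sum_{t\le T}q_tv_tv_t^\top$, and define
$$S=\mathrm{tr}\,\Sigma-\lambda_{\max}(\Sigma)=\min_{\|y\|=1}\sum_{t\le T}q_t\,\mathrm{dist}(v_t,\mathbb Ry)^2 .$$

**Lemma 15.** Suppose a generator applies steps 3–5 of Alg. 1 to parameters $\bar M_t\in\Pi$ that are independent of the coins used in steps 3 and 4. With $z_t=Z(\bar M_t)$, $g_t=X_tQ_t$ and $\lambda=1/\gamma$,
$$\mathrm{Regret}_T\le K_1\mathrm{Reg}^\lambda-D^2S .$$

*Proof.* Condition on all the $\bar M_t$. The $\nu_t$ are then independent and have mean zero. The product of the roots in step 3 gives $b_+b_-=\mathrm{sl}_t(\bar M_t)$, so $\nu_t$ has covariance $\mathrm{sl}_t(\bar M_t)I/d_x$.

Let $\bar x_t$ be the states under the disturbances $\bar M_tv_t$. Then $x_{t+1}=\bar x_{t+1}+\sum_{j<t}A^j\nu_{t-j}$. Keeping only the variance of the term $j=0$,
$$\mathbb E\|x_{t+1}\|_{Q_t}^2\ge\|\bar x_{t+1}\|_{Q_t}^2+q_t\,\mathrm{sl}_t(\bar M_t).$$

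Both $\bar x_{t+1}$ and $x_{t+1}^{\bar M_t}$ have norm at most $K_0$. Moreover,
$$\sum_t\|\bar x_{t+1}-x_{t+1}^{\bar M_t}\|\le\kappa\sqrt H\sum_t\sum_{j<t}(1-\gamma)^j\|\bar M_{t-j}-\bar M_t\|_F\le\frac{\kappa\sqrt H}{\gamma^2}\sum_{t<T}\|\bar M_{t+1}-\bar M_t\|_F .$$
Since $2K_0\cdot\sqrt2D\kappa\sqrt H/\gamma^2\le K_1\lambda$, equations (1) and (2) give
$$\mathbb EJ_T(\mathcal A)\ge K_1\,\mathbb E\Big[\sum_t\langle g_t,z_t\rangle-\lambda\sum_{t<T}\|z_{t+1}-z_t\|\Big].$$

Every $M\in\Pi$ satisfies $\sum_tq_t\,\mathrm{sl}_t(M)=D^2\mathrm{tr}\,\Sigma-\mathrm{tr}(M\Sigma M^\top)\ge D^2S$. By (2), therefore, $J_T(M)\le K_1\langle G_T,Z(M)\rangle-D^2S$. Subtracting the two bounds proves the lemma. ∎

## Appendix C. Small Slack Implies Accurate Hints

Give histories $\mathbf a=(a_0,a_1,\dots)$ the Hilbert norm $\|\mathbf a\|_*^2=(1-\varrho)\sum_j\varrho^j\|a_j\|^2$. The control history $\mathbf u_t=(u_t,u_{t-1},\dots)$ has $\|\mathbf u_t\|_*^2=\theta_t\le1$.

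The next lemma is the rigidity property. When $S$ is small, the controls stay near one line and are locally constant or locally alternating.

**Lemma 16.** Let $H\ge2$. There are a unit vector $\bar u$ and a sign $\varsigma$ such that $\mathbf n=(\varsigma^j\bar u)_{j\ge0}$ satisfies
$$\sum_{t\le T}q_t\,\mathrm{dist}_*(\mathbf u_t,\mathbb R\mathbf n)^2\le\mathrm{poly}(\mathcal L)(1+S+P).$$

*Proof.* Put $\tilde u_t=\sqrt{q_t}\,u_t$ for $1\le t\le T$, and $\tilde u_t=0$ otherwise. We have $|\sqrt q-\sqrt{q'}|^2\le|q-q'|$ and $|q_t-q_{t-1}|\le\|Q_t-Q_{t-1}\|$. Hence
$$\sum_{t=1}^T\|\tilde u_{t-j}-\sqrt{q_t}\,u_{t-j}\|^2\le jP.\tag{6}$$

Let $y=(y_1,\dots,y_H)$ attain the minimum defining $S$, and let $\tilde v_t=(\tilde u_{t-1},\dots,\tilde u_{t-H})$. The windows with $t>T$ have total squared norm at most $H^2$. Thus (6) gives
$$\tilde S:=\sum_{t\in\mathbb Z}\mathrm{dist}(\tilde v_t,\mathbb Ry)^2\le2S+2H^2P+H^2 .$$

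Choose a unit vector $\bar u$ with $y_1\in\mathbb R\bar u$, and put $c_t=\langle\bar u,\tilde u_t\rangle$. Projecting onto the first block shows that $\sum_t\mathrm{dist}(\tilde u_t,\mathbb R\bar u)^2\le\tilde S$.

Now project the first *two* blocks onto $\bar u$. The pairs $(c_t,c_{t-1})$ have total squared distance at most $\tilde S$ from a line through the origin. The smallest eigenvalue of their Gram matrix is therefore at most $\tilde S$. That matrix has equal diagonal entries, so this eigenvalue is $\sum c_t^2-|\sum c_tc_{t-1}|$. For a suitable sign $\varsigma$, it follows that
$$\sum_{t\in\mathbb Z}(c_t-\varsigma c_{t-1})^2\le2\tilde S.\tag{7}$$

The triangle inequality in $\ell_2$ gives $\sum_t(c_{t-j}-\varsigma^jc_t)^2\le2j^2\tilde S$. Using (6) once more,
$$\sum_{t=1}^T\|\sqrt{q_t}\,u_{t-j}-c_t\varsigma^j\bar u\|^2\le2jP+2(1+2j^2)\tilde S .$$
Average over $j$ with weights $(1-\varrho)\varrho^j$, whose first two moments are $O(H^2/\gamma^2)$. ∎

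Give symmetric $d_x\times d_x$ matrices the Hilbert norm $|Q|=\|Q\|_F/\sqrt{d_x}$. Then $|Q|\le\|Q\|$ and $|Q_t|^2\le q_t$. For a linear map $X$ from this space to $\mathbb R^n$, let $\|X\|_F$ denote its Hilbert–Schmidt norm.

**Lemma 17.** There is a bilinear map $\mathsf b$, independent of $t$, with $X_t=\mathsf b(\mathbf u_t,\mathbf u_t)$ and $\|\mathsf b(\mathbf a,\mathbf a')\|_F\le\|\mathbf a\|_*\|\mathbf a'\|_*$.

*Proof.* Let $v=(a_1,\dots,a_H)$. Define matrices $U$ and $V$, both linear in $\mathbf a$, by
$$U\,(1,m)=\sum_{j\ge0}A^j\Big(Ba_j+\sum_{i=1}^HM^{[i]}a_{j+i}\Big),\qquad V\,(1,m)=Mv .$$
Since $\varrho^H\ge\frac12$, Cauchy–Schwarz gives $\sum_j\varrho^j\|a_{j+i}\|\le(4H/\gamma)\|\mathbf a\|_*$ for $0\le i\le H$. As $1-\gamma\le\varrho$, each of $\|U\|$, $\|V\|$ and $D\|v\|$ is at most $K_0\|\mathbf a\|_*$.

Define $U',V',v'$ from $\mathbf a'$ in the same way. Let $\mathsf b(\mathbf a,\mathbf a')Q$ be the symmetric part of
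$$\frac2{K_1}\Big[U^\top QU'+\frac{\mathrm{tr}\,Q}{d_x}\big(D^2\langle v,v'\rangle e_1e_1^\top-V^\top V'\big)\Big].$$
For $\mathbf a=\mathbf a'=\mathbf u_t$ this agrees with (2). Its Frobenius norm is at most $6\sqrt{d_x}K_0^2K_1^{-1}|Q|\,\|\mathbf a\|_*\|\mathbf a'\|_*$. The space of matrices $Q$ has dimension at most $d_x^2$, which gives the claim. ∎

Put $Y_t=X_t/\theta_t$, with $Y_t=0$ if $\theta_t=0$, and let $f_t=Y_tQ_t$. Then $g_t=\theta_tf_t$. By Lem. 17, all of $Y_t$, $\hat Y_t$, $f_t$ and $h_t$ have norm at most one.

**Lemma 18.** For $H\ge2$, the hints of Alg. 1 satisfy
$$\sum_{t\le T}\theta_t\|f_t-h_t\|^2\le\mathrm{poly}(\mathcal L)(1+S+P),\qquad\sum_{t<T}\|h_{t+1}-h_t\|\le P+2\log(T+1).$$

*Proof.* Let $Y^*=\mathsf b(\mathbf n,\mathbf n)$. If $\theta_t>0$, choose the sign of $\mathbf a=\pm\mathbf u_t/\sqrt{\theta_t}$ so that $\langle\mathbf a,\mathbf n\rangle_*\ge0$. Both are unit vectors, so $\|\mathbf a-\mathbf n\|_*^2\le2\,\mathrm{dist}_*(\mathbf a,\mathbb R\mathbf n)^2$. Lem. 17 then gives
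$$\theta_t\|Y_t-Y^*\|_F^2\le8\,\mathrm{dist}_*(\mathbf u_t,\mathbb R\mathbf n)^2.\tag{8}$$

Write $\alpha_t=q_t\theta_t\le1$ and $W_t=1+\sum_{s\le t}\alpha_s$. Define
$$\Phi_t(Y)=\|Y\|_F^2+\sum_{s\le t}\alpha_s\|Y_s-Y\|_F^2=\min\Phi_t+W_t\|Y-\hat Y_{t+1}\|_F^2 .$$
Completing the square gives
$$\min\Phi_t-\min\Phi_{t-1}=\alpha_t\frac{W_{t-1}}{W_t}\|Y_t-\hat Y_t\|_F^2.$$
Since $W_{t-1}/W_t\ge\frac12$, equation (8) and Lem. 16 yield
$$\sum_t\alpha_t\|Y_t-\hat Y_t\|_F^2\le2\Phi_T(Y^*)\le\mathrm{poly}(\mathcal L)(1+S+P).$$

Set $Q_0=Q_1$. From $f_t-h_t=(Y_t-\hat Y_t)Q_t+\hat Y_t(Q_t-Q_{t-1})$ and $\|Q_t-Q_{t-1}\|\le1$, we get
$$\theta_t\|f_t-h_t\|^2\le2\alpha_t\|Y_t-\hat Y_t\|_F^2+2\|Q_t-Q_{t-1}\|.$$
This proves the first claim.

For the second, $\hat Y_{t+1}-\hat Y_t=(\alpha_t/W_t)(Y_t-\hat Y_t)$. Hence $\|h_{t+1}-h_t\|\le2\alpha_t/W_t+\|Q_t-Q_{t-1}\|$, and $\sum_t\alpha_t/W_t\le\log W_T\le\log(T+1)$. ∎

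## Appendix D. Proof of Theorem 8

Combine Thm. 7 with Lem. 15 and 18. For some $K_2=\mathrm{poly}(\mathcal L)$,
$$\mathrm{Regret}_T\le K_2\Big[\frac1\eta+\frac{\eta T}L+\eta L\big(S+P+\log(T+1)\big)\Big]-D^2S .$$
Let $R=T^{1/3}+(PT)^{1/4}$, and choose
$$c_0=\min\{\tfrac12,\,D^2/K_2\},\qquad\eta=\frac{c_0}{12R},\qquad L=6\Big(1+\frac T{R^2}\Big).$$

Since $1\le T\le R^3$, we have $\eta L\le c_0$. Thus Thm. 7 applies, and the terms in $S$ sum to at most zero. Using $P\le R^2$ and $PT\le R^4$,
$$\frac{\eta T}L\le R,\qquad\eta LP\le\frac12\Big(\frac PR+\frac{PT}{R^3}\Big)\le R,\qquad\eta L\log(T+1)\le3R .$$
The regret is therefore at most $K_2(12/c_0+5)R$.

The affine map $M\mapsto x_t^M$, the scalar $\theta_t$ and the running sums can all be updated recursively. Each round requires one call to the solver of Thm. 6, on an input of expected norm $\mathrm{poly}(\mathcal L,T)$. This gives the running time. ∎

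## Appendix E. Proofs of the Lower Bounds

We build sequences with $\|u_t\|\le2$ and $Q_t\preceq2I$. Halving the controls, disturbances and cost matrices restores the unit bounds, does not increase the drift, and divides the regret by eight. Constants hidden in $O(\cdot)$ in this appendix are absolute.

### E.1 Two separated optima

Let
$$p_\pm=\big(\pm\tfrac{\sqrt3}2,\tfrac12\big),\qquad Q^\circ=p_+p_+^\top+p_-p_-^\top=\mathrm{diag}\big(\tfrac32,\tfrac12\big).$$
Given a signal with $|\zeta_t|\le\delta\le1/2000$ and $\zeta_0=0$, define two instances.

- **Instance I (fixed cost).** Take $u_t=(2\zeta_t-\zeta_{t-1},1)$ and $Q_t=Q^\circ$. Put $\phi_t(\omega)=\|\omega+(\zeta_t,1)\|_{Q^\circ}^2$ and $\epsilon=\delta^2$.
- **Instance II (drifting cost).** Take $u_t=e_2$ and $Q_t=(1+\zeta_t)p_+p_+^\top+(1-\zeta_t)p_-p_-^\top$. Put $\phi_t(\omega)=\|\omega+e_2\|_{Q_t}^2$ and $\epsilon=0$.

In both cases,
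$$\phi_t(p_\pm)=\mu_t\pm a\zeta_t,\qquad 2\le a\le3 .$$
Here $(\mu_t,a)$ equals $(\frac94+\frac32\zeta_t^2,\frac{3\sqrt3}2)$ in Instance I and $(\frac94,\frac94)$ in Instance II.

**Lemma 19.** Let $\|\omega\|\le1$, let $s$ be the sign of its first coordinate (with $s=+1$ at zero), and put $\Delta=\|\omega-p_s\|$. Then
$$\phi_t(\omega)\le\mu_t+as\zeta_t-\Delta^2/14+32\epsilon .$$

*Proof.* Let $\phi(\omega)=\|\omega+e_2\|_{Q^\circ}^2$, $\rho=1-\|\omega\|^2$ and $\tau=|\omega_2-\frac12|$. Expanding gives $\frac94-\phi(\omega)=\frac32\rho+\tau^2$. Also,
$$\tfrac{\sqrt3}2\,\Big||\omega_1|-\tfrac{\sqrt3}2\Big|\le\big|\omega_1^2-\tfrac34\big|\le\rho+\tfrac32\tau .$$
Hence $\Delta^2\le\frac83\rho+7\tau^2$, and so $\phi(\omega)\le\frac94-\Delta^2/7$.

In Instance I, $\phi_t(\omega)=\phi(\omega)+3\zeta_t\omega_1+\frac32\zeta_t^2$. Therefore
$$\phi_t(\omega)-\phi_t(p_s)\le-\Delta^2/7+3\delta\Delta\le-\Delta^2/14+32\delta^2 .$$

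In Instance II, the identity $\langle p_{-s},p_s+e_2\rangle=0$ gives
$$\phi_t(\omega)=(1+s\zeta_t)\phi(\omega)-2s\zeta_t\langle p_{-s},\omega-p_s\rangle^2\le\phi_t(p_s)-\Big(\frac{1-\delta}7-2\delta\Big)\Delta^2 .$$
The last coefficient is at least $1/14$. ∎

**The generator's reward.** Put $r=D\sqrt H$ and $\omega_t=\sum_{j<t}2^{-j-1}w_{t-j}/r$. On plant (3),
$$x_{t+1}=2r(\omega_t+y_t),$$
where $y_t=(\zeta_t,1-2^{-t})$ in Instance I and $y_t=(0,1-2^{-t})$ in Instance II.

The budget gives $\|w_t\|\le r(1+5\epsilon)$. So $\hat\omega_t=\omega_t/(1+5\epsilon)$ lies in the unit disc and moves by at most one per round. The reward of round $t$ is $4r^2\big(\phi_t(\hat\omega_t)+O(\epsilon+2^{-t})\big)$.

Let $s_t$ and $\Delta_t$ be the quantities of Lem. 19 for $\hat\omega_t$, and let $\chi$ count the sign changes of $s_t$. At each change, one of the two adjacent points has first coordinate in $[-\frac12,\frac12]$, and hence has $\Delta>\frac13$. Each point is adjacent to at most two changes, so $\sum_t\Delta_t^2\ge\chi/18$. Every realization therefore satisfies
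$$\frac{J_T(\mathcal A)}{4r^2}\le\sum_t\mu_t+a\sum_ts_t\zeta_t-\frac{\chi}{252}+O(1+\epsilon T).\tag{9}$$

**The comparators' reward.** The parameters $M_\pm^{[i]}=(D/\sqrt H)\,p_\pm e_2^\top$ lie in $\Pi$ and play $w_t=rp_\pm$ for $t>H$. Their $\omega_t$ then converges geometrically to $p_\pm$, so
$$\max_\pm\frac{J_T(M_\pm)}{4r^2}\ge\sum_t\mu_t+a\Big|\sum_t\zeta_t\Big|-O(H).\tag{10}$$

### E.2 Proof of Theorem 10

Fix a block length $\ell\le T$, and put $\delta=1/(2000\ell)$ and $N=\lfloor T/\ell\rfloor$. On each of $N$ consecutive blocks, let $\zeta_t$ equal $\delta$ times an independent random sign. Set $\zeta_t=0$ afterwards. The numbers $\mu_t$ are then deterministic.

The value of $s_t$ in the first round of a block is independent of that block's sign. Freezing $s_t$ at this value changes the block's sum $\sum s_t\zeta_t$ by at most $2\delta\ell$, and only if the block contains a sign change. Thus
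$$a\,\mathbb E\sum_ts_t\zeta_t\le6\delta\ell\,\mathbb E\chi\le\mathbb E\chi/252 .$$
A sum of $N$ independent signs has expected absolute value at least $\sqrt{N/3}$, by Hölder's inequality and its second and fourth moments. Subtracting (9) from (10) gives
$$\frac{\mathbb E\,\mathrm{Regret}_T}{4D^2H}\ge\frac{\sqrt N}{2000}-O(H+\epsilon T).$$

If $P\le T^{1/3}$, use Instance I with $\ell=\lceil kT^{1/3}\rceil$. Its drift is zero, $\sqrt N\ge T^{1/3}/(2\sqrt k)$, and $\epsilon T\le T^{1/3}/k^2$. Choose the absolute constant $k$ large, and then choose $C$ large. Since $T\ge CH^3$, the right side is $\Omega(T^{1/3})$.

If $P>T^{1/3}$, use Instance II with $\ell=\lceil\sqrt{T/P}\rceil$. Its drift is at most $2\delta N\le T/\ell^2\le P$. Here $N\ge\sqrt{PT}/4$ and $\epsilon=0$, so the right side is $\Omega((PT)^{1/4})$.

In each case we have obtained the larger of the two terms in the theorem. Some fixed choice of signs does at least as well as the average. ∎

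### E.3 Proofs of Propositions 11 and 12

**Proposition 11.** Since $w_t$ is independent of $u_t$, we have $\mathbb EJ_T(\mathcal A)=T+\mathbb E\sum_tw_t^2$. The comparators $w_t=\pm Du_{t-1}$ earn
$$T+D^2(T-1)\pm2D\sum_{t=2}^Tu_tu_{t-1}.$$
The products $u_tu_{t-1}$ are independent signs, so their sum has expected absolute value at least $\sqrt{(T-1)/3}$. This proves the inequality. When $H=1$, the budget forces $w_1=0$ and $w_t^2\le D^2$. ∎

**Proposition 12.** Use Instance I with $\zeta_t=-\delta s_{t-1}$ and $s_0=1$. The controller can compute $s_{t-1}$ from $x_t$ and its own past controls. Now
$$\sum_ts_t\zeta_t\le-\delta(T-2)+2\delta\chi.$$
Inequalities (9) and (10) hold for every realization, so the regret is at least $4r^2\big(2\delta T-O(H+\delta^2T)\big)$. Take $\delta$ to be a small absolute constant. ∎

## Appendix F. Bounded Regret for Single-Input Plants

We prove Thm. 9. Here $C$ denotes quantities that depend only on $\mathcal L$, and we write $Q_t=Q$ and $q_t=q$. By Lem. 17 and $|Q|\le d_xq$, there are vectors $b_{ik}\in\mathbb R^n$ with
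$$g_t=\sum_{i,k\ge0}u_{t-i}u_{t-k}\,b_{ik},\qquad\|b_{ik}\|\le d_xq\,\varrho^{(i+k)/2}.$$

**Removing telescoping terms.** Let $u_t^\pm=(u_t\pm u_{t-1})/2$, and define
$$\varepsilon_j(t)=\begin{cases}\frac12(u_t-u_{t-j})^2,&j\text{ even},\\[2pt]\frac12(u_t-u_{t-j-1})(u_{t-1}-u_{t-j}),&j\text{ odd}.\end{cases}$$
Put $\pi_j(t)=(u_t^+)^2+(-1)^j(u_t^-)^2-\varepsilon_j(t)$. Expanding,
$$\pi_j(t)=\begin{cases}u_tu_{t-j}+\frac12(u_{t-1}^2-u_{t-j}^2),&j\text{ even},\\[2pt]\frac12(u_tu_{t-j}+u_{t-1}u_{t-j-1})+\frac12(u_tu_{t-1}-u_{t-j}u_{t-j-1}),&j\text{ odd}.\end{cases}$$
So the partial sums over $t$ of $\pi_{|i-k|}(t)-u_{t-i}u_{t-k}$ telescope to $O(1+i+k)$. Define the observable rewards $\tilde g_t=\sum_{i,k}\pi_{|i-k|}(t)\,b_{ik}$, with partial sums $\tilde G_t$. Then
$$\|\tilde g_t\|\le C,\qquad\|G_t-\tilde G_t\|\le C\quad\text{for all }t.\tag{11}$$

Extend the controls by zero after time $T$. By (7), some sign $\varsigma$ satisfies $q\sum_t(u_t-\varsigma u_{t-1})^2\le C(1+S)$. Each factor in $\varepsilon_j$ is a difference across an even number of steps, at most $j+1$. Cauchy–Schwarz and the triangle inequality therefore give
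$$\sum_t|\varepsilon_j(t)|\le\tfrac12(j+1)^2\sum_t(u_t-\varsigma u_{t-1})^2 .$$
Also, $(u_t^{-\varsigma})^2=\frac14(u_t-\varsigma u_{t-1})^2$. With $f=\sum_{i,k}\varsigma^{i+k}b_{ik}$, it follows that
$$\tilde g_t=(u_t^\varsigma)^2f+r_t,\qquad E:=\sum_{t\le T}\|r_t\|\le C(1+S).\tag{12}$$

**The generator.** Take $z_t=z(\tilde G_{t-1}+\sigma)$ and dither as in Alg. 1. This does not require knowing $\varsigma$. Let $\mathrm{Mov}=\mathbb E\sum_{t\le T}\|z_{t+1}-z_t\|$.

Convexity gives $\Psi(\tilde G_t)-\Psi(\tilde G_{t-1})\le\mathbb E\langle\tilde g_t,z_{t+1}\rangle$. The regret on the rewards $\tilde g_t$ is thus at most $n/\eta+C\,\mathrm{Mov}$. By (11) and summation by parts, passing to $g_t$ adds at most $C(1+\mathrm{Mov})$. Lem. 15 yields
$$\mathrm{Regret}_T\le C\big(1+\eta^{-1}+\mathrm{Mov}\big)-D^2S.\tag{13}$$

**Bounding the movement.** We use two standard facts (Bochnak et al., 1998, Ch. 2). Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Moreover, the fibers in $\mathbb R$ of a semialgebraic family are unions of a uniformly bounded number of points and intervals.

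Consider the set of $\tau$ for which the maximizer $z(y+\tau f)$ is unique and its $i$th coordinate exceeds $c$. By these facts, it has at most $N_0$ components, where $N_0$ depends only on $d$, and not on $y$, $f$, $i$ or $c$. Integrate the number of crossings over $c\in[-1,1]$ and sum over $i$. This gives
$$\sum_k\|z(y+\tau_{k+1}f)-z(y+\tau_kf)\|\le4nN_0\tag{14}$$
for any nondecreasing sequence $\tau_k$ at which the maximizers are unique.

Split each update of $\tilde G_t$ into the step $(u_t^\varsigma)^2f$ followed by the step $r_t$. By (5), the steps $r_t$ cause total expected movement at most $2n\eta E$.

For the steps along $f$, partition time greedily into at most $1+\eta E$ intervals. In each interval, the sum of $\|r_t\|$ over all rounds but the last is at most $1/\eta$. Within an interval, delete the accumulated $r_t$ from both endpoints of each step. By (4), the expected movement of the original step is at most $e$ times that of the shifted one. The shifted steps are consecutive along one ray, so (14) bounds their total movement almost surely. Hence
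$$\mathrm{Mov}\le2n\eta E+4enN_0(1+\eta E)\le C\big(1+\eta(1+S)\big).$$

Substituting into (13), for $\eta\le1$ we get $\mathrm{Regret}_T\le C/\eta+(C\eta-D^2)S$. The choice $\eta=\min\{1,D^2/C\}$ gives a bound independent of $T$. ∎
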